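# Feature Selection via Mutual Information and Optimal Transport: Beyond the Square-Root Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal prediction error caused by discarding features is bounded by the square root of their conditional mutual information. Together with the chain rule, this allows order $\delta^{-2}$ steps of a selection procedure to change the error by more than $\delta$. We show that the true order is $\delta^{-3/2}$ for every fixed number $m$ of classes, even if each step is judged by a different bounded loss. The proof introduces a second score with a chain rule, defined by optimal transport, which reduces to the area under the ROC curve for two classes. The excess error is bounded by the cube root of the product of the two scores. We obtain a forward algorithm that selects $O(k\sqrt{m\log m}\,\delta^{-3/2})$ features, after which no $k$ further features improve any bounded loss by more than $\delta$. No assumption is made on the distribution. This size is optimal in $k$ and $\delta$, and optimal in $m\le 1/\delta$ up to the factor $\sqrt{\log m}$. In contrast, greedy selection by mutual information can need $\Omega(\delta^{-2})$ features. The exponent $3/2$ also holds for regression with Lipschitz losses, up to a logarithm.

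## I. Introduction

A filter method chooses features before the learning model is known. Often the loss is unknown as well, since the same variables may later serve several decisions with different costs. A useful filter score should therefore control the prediction error for all losses at once. It should also add up over consecutive insertions or removals, so that a greedy procedure can track what it has gained or lost.

The *conditional mutual information* (CMI) has both properties and underlies many filters [1], [2]. Beraha, Metelli, Papini, Tirinzoni and Restelli [3] proved that discarding features with CMI $\nu$ increases the Bayes classification error by $O(\sqrt\nu)$, and they used the chain rule to derive a stopping condition. Later work extended the bound to general losses and other divergences, again with a square root [4]–[6].

The square root determines how long a selection can last. The total information about a label is bounded, and a step that improves some loss by $\delta$ uses order $\delta^2$ of it. Hence there are $O(\delta^{-2})$ such steps. Since the square-root bound is tight for a single step, one might expect this count to be tight too.

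In this paper, we show that it is not, and we find the correct count. After fixing notation in Section II, we prove an inequality for martingales in Section III-A. It implies that, along any nested sequence of feature sets, the worst-case error increments $\Delta_t$ satisfy
$$\sum_t \Delta_t^{3/2}\le 2.6\sqrt{m\,I(Y;\mathbf X)}$$
for classification with $m$ classes (Section III-B). Regression is treated in Section III-C. In Section III-D, we show that neither the exponent nor the factor $\sqrt m$ can be improved. As a consequence, the best exponent with which a bounded additive score can control the error is $2/3$, whereas entropy, the Gini index and all other impurity measures are limited to $1/2$. Section IV turns these results into a forward selection algorithm with optimal worst-case output size. Section V discusses earlier work.

## II. Preliminaries

Let $\mathbf X=(X_1,\dots,X_d)$ be the features and $Y$ the target, with an arbitrary joint distribution. Except in Section III-C, $Y\in\{1,\dots,m\}$ with $m\ge2$. Logarithms are natural unless a base is shown.

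### A. Notation

For $S\subseteq\{1,\dots,d\}$, let $\mathbf X_S$ be the corresponding subvector. Let $P_S\in\mathbb R^m$ be the random vector of posterior probabilities $\mathbb P(Y=y\mid\mathbf X_S)$.

A *loss* is a function $\ell(\alpha,y)\in[0,1]$, where $\alpha$ ranges over a finite set of actions that may depend on $\ell$. Infinite action sets are covered by approximation. The *ideal error* of $S$ is
$$R_\ell(S)=\min_g\mathbb E\,\ell(g(\mathbf X_S),Y).$$
For $S\subseteq S'$, the *excess error* is
$$\Delta(S,S')=\sup_\ell\,\big[R_\ell(S)-R_\ell(S')\big].$$
This is the fixed-prior version of Le Cam's deficiency [7].

### B. Mutual Information and Transport Information

We write
$$\nu(S,S')=I(Y;\mathbf X_{S'\setminus S}\mid\mathbf X_S)=I(Y;\mathbf X_{S'})-I(Y;\mathbf X_S).$$
Pinsker's inequality gives the known bound [3], [5]
$$\Delta(S,S')^2\le\mathbb E\,D_{\rm TV}(P_{S'},P_S)^2\le\nu(S,S')/2.\tag{1}$$

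For a bounded random vector $U\in\mathbb R^D$, consider the maximal correlation functional [8]
$$\mathcal T(U)=\sup\,\mathbb E\langle U,G\rangle .$$
The supremum is over all couplings of $U$ with a vector $G$ that is uniform on $[0,1]^D$. Drawing $G$ conditionally independently of $U'$ given $U$ proves two properties:
$$|\mathcal T(U)-\mathcal T(U')|\le\mathbb E\|U-U'\|_1,\tag{2}$$
$$\mathbb E[U'\mid U]=U\ \Longrightarrow\ \mathcal T(U)\le\mathcal T(U').\tag{3}$$

We define the *transport information* of $S$, and its increment, by
$$J(S)=\mathcal T(P_S)-\tfrac12,\qquad \tau(S,S')=J(S')-J(S).$$
We have $J\ge0$ by using an independent $G$, and $J\le\frac12$ because $\langle P_S,G\rangle\le1$. By (3), $\tau\ge0$. Like $\nu$, the score $\tau$ is additive along nested sets.

We use one classical fact on optimal transport [9]. Let $x_1,\dots,x_N\in\mathbb R^D$ be distinct, and let $w_1,\dots,w_N>0$ sum to one. Then there are real numbers $\psi(x_i)$ such that the cells
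$$C_i=\{g\in[0,1]^D:\ \psi(x_j)-\psi(x_i)\ge\langle g,x_j-x_i\rangle\ \text{for all }j\}\tag{4}$$
have volumes $w_i$.

Set $\psi^*(g)=\max_j[\langle g,x_j\rangle-\psi(x_j)]$. Every $U$ supported on these points satisfies
$$\mathcal T(U)\le\mathbb E\psi(U)+\mathbb E\psi^*(G).\tag{5}$$
Equality holds when $U$ has law $w$, by the coupling that sets $U=x_i$ on $\{G\in C_i\}$.

## III. Feature Selection via Transport Information

### A. A Cube-Root Inequality for Martingales

Adding features moves the posterior by a martingale step, and the resulting gain is the expected increase of a convex function. The next result bounds this increase for all such functions.

**Theorem 1.** *Let $M,M'$ be bounded random vectors in $\mathbb R^D$ with $\mathbb E[M'\mid M]=M$. Let $\varphi$ be a maximum of finitely many affine functions. Assume that their slopes lie in an axis-parallel box $B$ whose side lengths sum to $\kappa$. Set $V=\mathbb E(\varphi(M')-\varphi(M))^2$. Then*
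$$\mathbb E\varphi(M')-\mathbb E\varphi(M)\le3\Big(\kappa\,V\,\big[\mathcal T(M')-\mathcal T(M)\big]\Big)^{1/3}.$$

*Proof.* Write $\tau=\mathcal T(M')-\mathcal T(M)$. Assume first that $M$ and $M'$ take finitely many values.

*Step 1: a reference potential.* Let $\bar M$ equal $M$ or $M'$ according to an independent fair coin. Let $x_i$ be its values and $w_i$ their probabilities, and take $\psi$ and $C_i$ from (4). Since $\mathbb E[M'\mid\bar M]=\bar M$, we have $\mathcal T(\bar M)\le\mathcal T(M')$. Apply (5) to $M$, and with equality to $\bar M$. This gives
$$\mathbb E\psi(M')-\mathbb E\psi(M)\le2\big[\mathcal T(\bar M)-\mathcal T(M)\big]\le2\tau.\tag{6}$$
Every cell is nonempty, so (4) and the martingale property also give
$$\mathbb E[\psi(M')\mid M]\ge\psi(M).\tag{7}$$

*Step 2: at most points, $\psi$ is more convex than a small multiple of $\varphi$.* Fix $s>0$. Let $h=\psi-s\varphi$ on the points $x_i$, and define
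$$C_i'=\{y\in\mathbb R^D:\ h(x_j)-h(x_i)\ge\langle y,x_j-x_i\rangle\ \text{for all }j\}.$$
These sets cover $\mathbb R^D$, because $y\in C'_i$ whenever $i$ maximizes $\langle y,x_i\rangle-h(x_i)$. Call $x_i$ *good* if $C_i'\neq\emptyset$, and *bad* otherwise.

Let $a_i\in B$ be the slope of an affine function that attains $\varphi(x_i)$. For $y\in C'_i$ and every $j$,
$$\psi(x_j)-\psi(x_i)=h(x_j)-h(x_i)+s\big[\varphi(x_j)-\varphi(x_i)\big]\ge\langle y+sa_i,\,x_j-x_i\rangle.$$
Let $Q=\{y:\ y+sB\subseteq[0,1]^D\}$. The last display shows that
$$(C'_i\cap Q)+sa_i\subseteq C_i.$$
If $c_1,\dots,c_D$ are the side lengths of $B$, it follows that
$$\sum_{i\ \rm good}w_i\ge\sum_i{\rm vol}(C_i'\cap Q)\ge{\rm vol}(Q)=\prod_l(1-sc_l)_+\ge1-s\kappa.$$
Since $\mathbb P(M=x_i)\le2w_i$, we obtain
$$\mathbb P(M\text{ is bad})\le2s\kappa.\tag{8}$$

*Step 3: splitting the gain.* When $M$ is good, the martingale property gives $\mathbb E[h(M')\mid M]\ge h(M)$. Equivalently,
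$$\mathbb E[\varphi(M')\mid M]-\varphi(M)\le s^{-1}\big(\mathbb E[\psi(M')\mid M]-\psi(M)\big).$$
By (6) and (7), the good points contribute at most $2\tau/s$ to the gain. By (8) and the Cauchy–Schwarz inequality, the bad points contribute at most $\sqrt{2s\kappa V}$. Therefore,
$$\mathbb E\varphi(M')-\mathbb E\varphi(M)\le\inf_{s>0}\Big[\frac{2\tau}{s}+\sqrt{2s\kappa V}\Big]=3(\kappa V\tau)^{1/3}.$$

For general $M,M'$, let $[M],[M']$ be their roundings to a grid of mesh $\eta$. The vectors $\mathbb E[M\mid[M]]$ and $\mathbb E[M'\mid[M],[M']]$ form a finitely valued martingale. They converge uniformly to $M$ and $M'$ as $\eta\to0$. All terms pass to the limit, by (2) and the Lipschitz continuity of $\varphi$. ∎

The potential $\psi$ does not depend on $\varphi$. This is what allows one score to account for every loss.

### B. Bounding the Excess Classification Error

**Theorem 2.** *For $S\subseteq S'$,*
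$$\Delta(S,S')\le3\Big(\frac m2\,\nu(S,S')\,\tau(S,S')\Big)^{1/3}.\tag{9}$$
*Consequently, every sequence $S_0\subseteq S_1\subseteq\dots\subseteq S_n$ satisfies*
$$\sum_{t=1}^n\Delta(S_{t-1},S_t)^{3/2}\le2.6\sqrt{m\,I(Y;\mathbf X)}\le2.6\sqrt{m\log m}.\tag{10}$$

*Proof.* Given a loss, let $\varphi(p)=-\min_\alpha\langle\ell(\alpha,\cdot),p\rangle$, so that $R_\ell(S)=-\mathbb E\varphi(P_S)$. The slopes lie in $[-1,0]^m$, so we may take $\kappa=m$. For probability vectors $p,p'$, we have $|\varphi(p')-\varphi(p)|\le D_{\rm TV}(p',p)$. Hence $V\le\nu(S,S')/2$ by (1). Theorem 1 with $M=P_S$ and $M'=P_{S'}$ proves (9).

Let $\Delta_t,\nu_t,\tau_t$ refer to step $t$. Additivity gives $\sum_t\nu_t\le I(Y;\mathbf X)$ and $\sum_t\tau_t\le1/2$. By the Cauchy–Schwarz inequality,
$$\sum_t\Delta_t^{3/2}\le\sum_t\sqrt{\tfrac{27}{2}\,m\,\nu_t\tau_t}\le\sqrt{\tfrac{27}{4}\,m\,I(Y;\mathbf X)}.\tag{11}$$
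Finally, $\sqrt{27/4}<2.6$. ∎

Thus, for fixed $m$ and small $\delta$, bound (1) can be tight at one step but not throughout a sequence of order $\delta^{-2}$ steps of size $\delta$.

For $Y\in\{0,1\}$, the new score is a familiar quantity. Use the scalar posterior $M=\mathbb P(Y=1\mid\mathbf X_S)$. Let $p=\mathbb EM\in(0,1)$, and let $\tilde M$ be an independent copy of $M$. The optimal coupling is monotone, so
$$\mathcal T(M)=\tfrac12\mathbb E\max(M,\tilde M)=\tfrac p2+\tfrac14\mathbb E|M-\tilde M|.$$
The area under the ROC curve of $M$, with ties counted as one half, is
$${\rm AUC}(S)=\frac12+\frac{\mathbb E|M-\tilde M|}{4p(1-p)}.$$
The slopes now lie in $[-1,1]$, and Theorem 1 yields
$$\Delta(S,S')\le3\Big(p(1-p)\,\nu(S,S')\,\big[{\rm AUC}(S')-{\rm AUC}(S)\big]\Big)^{1/3}.$$

### C. Bounding the Excess Regression Error

Let $Y$ be real and bounded, rescaled to lie in $[0,1]$. Define $\Delta_{\rm Lip}$ like $\Delta$, with the supremum over losses that are 1-Lipschitz in $y$. Up to scaling, these include the squared, absolute, Huber and quantile losses. Here $I(Y;\mathbf X)$ may be infinite.

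**Theorem 3.** *Let $0<\delta\le1$. In any sequence $S_0\subseteq\dots\subseteq S_n$, the number of steps with $\Delta_{\rm Lip}(S_{t-1},S_t)\ge\delta$ is at most*
$$\sqrt{27}\,\lceil\log_2(2/\delta)\rceil\,\delta^{-3/2}.$$

*Proof.* Let $L=\lceil\log_2(2/\delta)\rceil$. Let $Y_L$ be the midpoint of the dyadic interval of length $2^{-L}$ that contains $Y$. Replacing $Y$ by $Y_L$ changes each ideal error by at most $\delta/4$. So each step being counted has excess error at least $\delta/2$ for $Y_L$.

Let $z(Y)$ be the vector of indicators $\mathbf 1\{Y\in E\}$, where $E$ ranges over the dyadic intervals of levels $1,\dots,L$. Telescoping over the levels gives
$$\ell(\alpha,Y_L)=\ell(\alpha,\tfrac12)+\sum_Ea_{\alpha,E}\,z_E(Y).$$
Here $a_{\alpha,E}$ is the difference of the loss at the midpoints of $E$ and of its parent. Thus $|a_{\alpha,E}|\le|E|/2$.

Apply Theorem 1 to $M_t=\mathbb E[z(Y)\mid\mathbf X_{S_t}]$, with $\varphi$ the negative of the minimal conditional loss and $\kappa=\sum_E|E|=L$. The vector $M_t$ is nonnegative with coordinate sum $L$, so $L/2\le\mathcal T(M_t)\le L$. The increments $\tau_t$ of $\mathcal T(M_t)$ therefore sum to at most $L/2$.

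Let $F_t(y)=\mathbb P(Y_L\le y\mid\mathbf X_{S_t})$. Integration by parts gives
$$|\varphi(M_t)-\varphi(M_{t-1})|\le\int_0^1|F_t-F_{t-1}|\,dy.$$
Hence, for every loss, $V\le v_t:=\int_0^1\mathbb E(F_t-F_{t-1})^2dy$. For each $y$, $F_t(y)$ is a martingale in $[0,1]$, so $\sum_tv_t\le1/4$. If $N$ steps are counted, then
$$N(\delta/2)^{3/2}\le\sum_t\sqrt{27Lv_t\tau_t}\le L\sqrt{27/8}.\qquad∎$$

### D. Optimality of the Bounds

We now construct problems in which every order of selection produces many significant steps.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $m\ge2$ and $0<\delta\le1/3200$, there is an integer*
$$n\ge c\,\min\{\sqrt m\,\delta^{-3/2},\ \delta^{-2}\}$$
*such that, for all $k\ge1$ and $d\ge kn$, some problem with $d$ finitely valued features and at most $m$ classes satisfies:*

1. *$I(Y;\mathbf X)\le\log2$;*
2. *$\Delta(S,S')\ge2\delta$ whenever $S\subseteq S'$ and $|S|<kt\le|S'|$ for some $t\in\{1,\dots,n\}$.*

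*Proof.* Set
$$D=\min\Big\{\Big\lfloor\frac m2\Big\rfloor,\Big\lfloor\frac1{3200\delta}\Big\rfloor\Big\},\quad q=\Big\lfloor\sqrt{\frac D{3200\delta}}\Big\rfloor,\quad r=\frac1q,\quad n=\Big\lceil\frac{100q^3}D\Big\rceil .$$
Then $q\ge D\ge1$ and $r^2D/1600\ge2\delta$. Moreover, $n\ge\frac{100}{8}\sqrt D\,(3200\delta)^{-3/2}$, which has the claimed order.

We build a Markov martingale $Z_0=0,Z_1,\dots,Z_n$ on the grid $(r\mathbb Z\cap[-1,1])^D$, and convex functions $u_t$, such that
$$\mathbb E\|Z_t\|_2^2=\frac{t\,r^3D^2}{200},\qquad\mathbb Eu_t(Z_t)-\mathbb Eu_t(Z_{t-1})\ge\frac{r^2D^2}{400}.\tag{12}$$
The idea is to move only those states that lie near a decision boundary of $u_t$. Suppose $Z_{t-1}$ has been built, with $t\le n$. By (12), $\mathbb E\|Z_{t-1}\|_2^2\le D/2$.

*Step 1: a random convex function.* Independently of $Z_{t-1}$, draw a Poisson process of points $(a_j,\xi_j)\in\{\pm1\}^D\times\mathbb R$. Its intensity is counting measure times $e^{-\xi}d\xi$. Let
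$$u(x)=\max_j\,[\xi_j+\langle a_j,x\rangle].$$
For a grid point $x$, let $a,a'$ be the slopes of the largest and second largest terms. Let $\gamma$ be the gap between these terms.

The points $(a_j,\xi_j+\langle a_j,x\rangle)$ form a Poisson process with product intensity $e^{\langle a,x\rangle}e^{-\xi}d\xi$. Hence $a,a',\gamma$ are independent, and $a,a'$ each have law proportional to $e^{\langle a,x\rangle}$. Also, $e^{-\gamma}$ is the ratio of the first two arrival times of a homogeneous Poisson process. This ratio is uniform, so $\gamma$ is exponential with mean one. For each coordinate,
$$\mathbb P(a_i\ne a_i')=\frac1{2\cosh^2x_i}\ge\frac15.$$

Put $v_i=(a_i'-a_i)/2$ if $|x_i|<1$, and $v_i=0$ otherwise. Let $N=\|v\|_2^2$. Call $x$ *active* if $\gamma\le rN$.

Now take $x=Z_{t-1}$, and average over both $Z_{t-1}$ and the Poisson process. The expected number of coordinates with $|x_i|<1$ is at least $D/2$, so $\mathbb EN\ge D/10$. Since $rN\le1$,
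$$\mathbb E[N\mathbf 1_{\rm active}]=\mathbb E[N(1-e^{-rN})]\ge\frac r2\,\mathbb EN^2\ge\frac{rD^2}{200}.$$

*Step 2: the transition.* Fix a realization of the process for which $\mathbb E[N\mathbf 1_{\rm active}]\ge rD^2/200$, with the expectation now over $Z_{t-1}$ alone. Let $u_t$ be the corresponding function $u$. Choose $\theta\in(0,1]$ so that
$$\theta\,\mathbb E[N\mathbf 1_{\rm active}]=rD^2/200.$$
From an active state $x$, move to each of $x\pm rv$ with probability $\theta/2$. In all other cases, stay at $x$. This is a martingale step on the grid, and it increases the expected squared norm by $r^3D^2/200$.

Since $\langle a',v\rangle=N=-\langle a,v\rangle$, every active state satisfies
$$\tfrac12\big[u_t(x+rv)+u_t(x-rv)\big]-u_t(x)\ge rN-\gamma/2\ge rN/2.$$
Taking expectations proves (12).

*Step 3: labels and losses.* Use the $2D\le m$ labels $(i,\sigma)\in\{1,\dots,D\}\times\{\pm1\}$, with
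$$\mathbb P\big(Y=(i,\sigma)\mid Z_0,\dots,Z_n\big)=\frac{1+\sigma Z_{n,i}}{2D}.$$
Given only $Z_0,\dots,Z_t$, the same formula holds with $Z_t$ in place of $Z_n$.

For the realization defining $u_t$, let $\xi^*=\max_j\xi_j$. Only the finitely many $j$ with $\xi_j\ge\xi^*-2D$ can attain the maximum on $[-1,1]^D$. Take these as actions, and set
$$\ell_t\big(j,(i,\sigma)\big)=\frac{\xi^*-\xi_j+D-D\sigma a_{j,i}}{4D}\in[0,1].$$
At state $x$, the minimal conditional loss is $(\xi^*+D-u_t(x))/(4D)$. By (12), observing $Z_t$ after $Z_0,\dots,Z_{t-1}$ lowers the ideal error for $\ell_t$ by at least $r^2D/1600\ge2\delta$.

*Step 4: features.* We use Shamir's secret sharing [10]. Encode the grid in a prime field with more than $d$ elements. For each $t$, let $f_t$ be a polynomial of degree less than $kt$ with constant term $Z_t$. All other coefficients are independent and uniform. Put $X_j=(f_1(j),\dots,f_n(j))$.

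Any $kt$ of the values $f_t(j)$ determine $f_t$. Fewer values are uniform and independent of $Y$, the martingale and the other polynomials. Thus $P_S$ is the posterior given $Z_0,\dots,Z_t$, where $t=\min\{n,\lfloor|S|/k\rfloor\}$. Claim 2 follows from Step 3 and the monotonicity of ideal errors. Claim 1 holds because the component $i$ of the label is independent of $\mathbf X$, and $\sigma$ is binary. ∎

With $k=1$, this shows that the exponent and the factor $\sqrt m$ in (10) are optimal. With $m=2$, it shows that Theorem 3 is optimal up to its logarithm, since a loss on $\{0,1\}$ extends linearly to a 1-Lipschitz loss on $[0,1]$. It also limits every other possible score.

**Corollary 5.** *Fix $m\ge2$. Let $F(S)\in[0,1]$ be a score, defined for every problem with $m$ classes and nondecreasing in $S$. Suppose that, for some $C,\beta>0$, it always satisfies*
$$\Delta(S,S')\le C\,\big[F(S')-F(S)\big]^\beta .$$
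*Then $\beta\le2/3$. If $\beta=2/3$, then $C\ge c^{2/3}m^{1/3}$. The score*
$$F(S)=\frac{I(Y;\mathbf X_S)}{2\log m}+J(S)$$
*attains $\beta=2/3$ with $C=1.9\,(m\log m)^{1/3}$.*

*Proof.* Add the features of Theorem 4 one at a time, with $k=1$. Summing the increments of $F$ gives $n(\delta/C)^{1/\beta}\le1$. Letting $\delta\to0$ proves both restrictions. For the displayed score, the arithmetic–geometric mean inequality gives
$$\nu\tau\le\tfrac12(\log m)\,[F(S')-F(S)]^2.$$
Substitute this into (9), and use $3/4^{1/3}<1.9$. ∎

No score of the usual impurity form $F(S)=\mathbb Ef(P_S)$, with $f$ convex, achieves an exponent above $1/2$. To see this, restrict $f$ to two classes, and choose $x\in(0,1/2)$ where it has a second-order expansion. Almost every $x$ has this property. Let the posterior be $x$ or $1-x$ with equal probability, and let a new feature split $x$ evenly into $x\pm\eta$. The score increases by $O(\eta^2)$. The cost-sensitive loss with threshold $x$ improves by $\eta/4$.

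## IV. Algorithms

Call $S$ a *$(k,\delta)$-blanket* if
$$\Delta(S,S\cup T)\le\delta\quad\text{for every }T\text{ with }|T|\le k.$$
This is the natural goal of a forward search that looks $k$ features ahead. For $k=d$ and $\delta=0$, it is the usual Markov blanket condition. A blanket also competes with the best $k$ features for all losses simultaneously:
$$R_\ell(S)\le\min_{|T|\le k}R_\ell(T)+\delta.$$

Combine (1) and (9) into the bound
$$b(S,S')=\min\Big\{\sqrt{\nu/2},\ 3\,(m\nu\tau/2)^{1/3}\Big\},$$
where $\nu=\nu(S,S')$ and $\tau=\tau(S,S')$.

**Algorithm 1 (Forward Selection with Two Scores).** Choose $k\ge1$ and $\delta>0$.

- Start from $S=\emptyset$.
- Find a set $T$ with $|T|\le k$ that maximizes $b(S,S\cup T)$.
- If the maximum is at most $\delta$, return $S$. Otherwise, add $T$ to $S$ and repeat.

**Theorem 6.** *Algorithm 1 returns a $(k,\delta)$-blanket with at most*
$$k\cdot\min\Big\{2.6\sqrt{m\,I(Y;\mathbf X)}\;\delta^{-3/2},\ \ \tfrac12I(Y;\mathbf X)\,\delta^{-2}\Big\}$$
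*features. For $\delta\le1/3200$, consider all problems with at most $m$ classes and $I(Y;\mathbf X)\le\log2$. The worst-case size of their smallest $(k,\delta)$-blanket is*
$$\Theta\big(k\min\{\sqrt m\,\delta^{-3/2},\ \delta^{-2}\}\big),$$
*with absolute constants.*

*Proof.* The output is a blanket because $\Delta\le b$. Each accepted step has both $\nu_t>2\delta^2$ and $\sqrt{27m\nu_t\tau_t/2}>\delta^{3/2}$. The chain rule and the second inequality in (11) bound the number of such steps. For the lower bound, take the problem of Theorem 4. Any set with fewer than $kn$ features reaches the next multiple of $k$ by adding at most $k$ features. This gives excess error at least $2\delta$, so the set is not a blanket. ∎

In particular, for every fixed $m$ the answer is $\Theta(k\delta^{-3/2})$, with no restriction on the distribution. Changing only the stopping condition of the CMI algorithm cannot achieve this size.

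**Example 1.** Let $W\in\{0,1\}$ and $B_0,\dots,B_N\in\{\pm1\}$ be independent and uniform. Let $X_i=(W,B_i)$ for $i=0,\dots,N$, and let $Y\in\{0,1\}$ satisfy
$$\mathbb P(Y=1\mid\mathbf X)=\begin{cases}\dfrac12+\dfrac{B_0}{15\sqrt N},&W=0,\\[3mm]\dfrac14+\dfrac14\sin\dfrac{B_1+\dots+B_N}{\sqrt N},&W=1.\end{cases}$$
Take any $S\subseteq\{1,\dots,N\}$. For an unselected $i\ge1$, the Pinsker and Cauchy–Schwarz inequalities give
$$I(Y;B_i\mid W,\mathbf X_S)\ge\big(\mathbb E[YB_i\mid W=1]\big)^2=\Big(\tfrac14\sin\tfrac1{\sqrt N}\,\cos^{N-1}\tfrac1{\sqrt N}\Big)^2>\frac1{100N}.$$
Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$I(Y;B_0\mid W,\mathbf X_S)\le\frac2{225N}<\frac1{100N}.$$
Since $W$ is part of every feature, greedy CMI selection takes $X_0$ last.

However, $X_1,\dots,X_N$ do not reduce the zero-one error, while $X_0$ reduces it by $1/(30\sqrt N)$. For $\delta=1/(31\sqrt N)$, greedy CMI selection therefore needs $\Omega(\delta^{-2})$ features to reach a $(1,\delta)$-blanket. Algorithm 1 needs $O(\delta^{-3/2})$.

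The bound $b$ also applies to backward elimination. One accumulates $\nu$ and $\tau$ over the removals, and stops before the bound computed from the two sums exceeds $\delta$. The total error introduced is then at most $\delta$ for every loss. For a given removal order, this never stops earlier than the rule based on (1).

### A. Estimation from Samples

Theorem 6 holds for every distribution, including an empirical one. This gives a finite-sample guarantee without a separate analysis of the two scores.

**Corollary 7.** *Suppose each feature takes at most $K$ values. Let $s=k\big(1+\lfloor2.6\sqrt{m\log m}\,\delta^{-3/2}\rfloor\big)$. Run Algorithm 1 on the empirical distribution of*
$$N\ge2\delta^{-2}\big[mK^s+s\log(d+1)+\log(1/\eta)\big]$$
*independent samples. Its output has at most $s-k$ features. With probability at least $1-\eta$, it is a $(k,2\delta)$-blanket for the true distribution.*

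*Proof.* The size bound follows from Theorem 6. There are at most $(d+1)^s$ sets $U$ with $|U|\le s$. Each pair $(\mathbf X_U,Y)$ determines at most $2^{mK^s}$ events. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ all these empirical laws are within $\delta/2$ of the true ones in total variation. Then every $R_\ell(U)$ is within $\delta/2$ of its empirical value. Each excess error $\Delta(S,S\cup T)$ of the output is thus at most $2\delta$. ∎

## V. Related Works

Our starting point is the analysis of Beraha et al. [3]. Xu and Raginsky [4] bound excess Bayes risk by conditional mutual information in Bayesian learning. Györfi, Linder and Walk [5] obtain the bound $\Delta\le\sqrt{\nu/2}$ for all bounded losses. Omanwar, Alajaji and Linder [6] replace Shannon information by Rényi, Jensen–Shannon and Sibson measures, and their bounds retain the square root. Stopping a greedy search by exhausting the entropy is a standard argument; see, for instance, Bresler [11]. To our knowledge, $O(\delta^{-2}\log m)$ was the best general bound on the number of significant steps.

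Mertens and Zamir [12] and Neyman [13] study the total variation of an $n$-step martingale of posteriors, whose maximal order is $\sqrt n$. That quantity corresponds to choosing the loss after seeing the earlier observations. When the loss depends only on the step, (10) and Hölder's inequality give
$$\sum_t\Delta_t\le1.9\,(nm\log m)^{1/3}.$$

Our results also describe the Blackwell order on experiments with $m$ states. Le Cam's deficiency is the supremum of $\Delta$ over priors [7]. A prior can be absorbed into the loss, so this supremum is at most $m$ times the value at the uniform prior. A chain of garblings can be represented by nested feature sets. Hence, for fixed $m$, the longest Blackwell chain with consecutive deficiencies at least $\delta$ has length $\Theta(\delta^{-3/2})$.

Omniprediction [14], [15] asks for one predictor that competes with a benchmark class under many losses. The blanket condition also requires that combining a benchmark feature set with the selected features gives little improvement. Our lower bound concerns this stronger requirement.

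Several tools come from elsewhere. The functional $\mathcal T$ and its relation to the convex order are known [8], [16]. Step 2 of Theorem 1 is a discrete form of the Alexandrov–Bakelman–Pucci contact-set argument [17]. Carlier, Delalande and Mérigot [18] obtain a cube-root stability estimate for transport maps by bounding the set where a convex function is far from smooth, which is related in spirit. The Poisson construction in Theorem 4 is the Gumbel process [19]. We are not aware of an earlier form of Theorem 1 or of the sharp rates derived here.

## VI. Discussion and Conclusion

The square-root relation between mutual information and prediction error is exact for one step, but it overestimates what can happen over many steps. Pairing mutual information with transport information gives the optimal exponent among all bounded additive scores. It also reduces the worst-case size of an approximate blanket from order $k\delta^{-2}$ to the optimal order $k\delta^{-3/2}$.

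These guarantees concern ideal errors, and we have not evaluated the algorithm experimentally. Each step examines all blocks of at most $k$ features, and the sample size in Corollary 7 is exponential in the bound on the output size. Two logarithmic gaps remain open. We do not know whether $\sqrt{\log m}$ is needed in (10) when the mutual information is unrestricted, or whether the logarithm in Theorem 3 can be removed.
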